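\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\J}{P^{(\alpha,\beta)}}
\newcommand{\wJ}{\widetilde P^{(\alpha,\beta)}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\begin{document}

\begin{center}
{\large\bf An elementary proof of the stability of the random Jacobi projection scheme for nonparametric regression.}\\
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- Ben Saber and Karoui gave an explicit high probability bound for the condition number of the Gram matrix of Jacobi polynomials sampled at Beta distributed points. Their argument combines the matrix Chernoff inequality with the theorems of McDiarmid, Weyl and Gershgorin. We give a proof that quotes no concentration inequality and no trace inequality. The sampling points are added one at a time, and the effect of each point is controlled by a scalar inequality $dg/ds\leq g.$ A single use of Markov's inequality then bounds the condition number. We obtain the theorem with its original constants, for all $\alpha,\beta\geq-\frac12,$ and with probability $1-\delta$ in place of $(1-\delta)^2.$ The proof also repairs a normalization error in the original argument.\\

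\noindent{\bf Keywords:} Least squares regression, Jacobi polynomials, random matrix, condition number.

\section{Introduction}

Consider the regression model
$$Y_j=f(X_j)+\varepsilon_j,\qquad 1\leq j\leq n,$$
where the $X_j$ are i.i.d. and follow the Beta law on $I=[-1,1]$ with density $\omega_{\alpha,\beta}/\gamma_{\alpha,\beta}.$ Here $\alpha,\beta\geq-\frac12$ and
$$\omega_{\alpha,\beta}(x)=(1-x)^\alpha(1+x)^\beta,\qquad \gamma_{\alpha,\beta}=2^{\alpha+\beta+1}B(\alpha+1,\beta+1).$$
Let $\wJ_k$ be the Jacobi polynomials, orthonormal for the weight $\omega_{\alpha,\beta}.$ In \cite{BK}, Ben Saber and Karoui estimate $f$ by a least squares polynomial of degree at most $N.$ Computing it amounts to inverting the random matrix
$$A_N=\Big[\frac1n\sum_{j=1}^n\wJ_k(X_j)\wJ_l(X_j)\Big]_{0\leq k,l\leq N}.$$
Their error analysis rests on a bound for the condition number $\kappa_2(A_N)=\lambda_{\max}(A_N)/\lambda_{\min}(A_N).$ This main result, \cite[Theorem 3]{BK}, is the subject of the present note. To state it, let $\mu=\max(\alpha,\beta),$ $\tau=\min(\alpha,\beta),$ $x_+=\max(x,0)$ and
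\begin{equation}\label{constants}
\eta_{\alpha,\beta}^2=\frac{\exp\big(\frac13\mu_++\frac14(\mu^2+\alpha\beta)_+\big)}{2^{\alpha+\beta}\,\Gamma(\mu+1)^2},\qquad
m_{\alpha,\beta}^2=\frac{1+\frac14\sqrt{\alpha+\beta+1}}{\mu+3/2}\,\eta_{\alpha,\beta}^2 .
\end{equation}
These are the constants of \cite{BK}. Put $L_N=m_{\alpha,\beta}^2(N+1)^{2\mu+2}.$ The theorem asserts that for $n>N\geq2$ and $0<\delta<1,$ with probability at least $(1-\delta)^2,$
\begin{equation}\label{main}
\kappa_2(A_N)\leq\frac{1.72+t}{0.63-t},\qquad\mbox{where}\quad t=L_N\left(\frac{\log(N+1)}{n}+\sqrt{\frac2n\log\frac2\delta}\right).
\end{equation}
It is implicit that $t<0.63,$ since otherwise the bound is negative or undefined. This condition contains the hypothesis $0.63\,n>L_N\log(N+1)$ made in \cite{BK}.\\

The proof in \cite{BK} bounds the summands of $A_N$ by Gershgorin's theorem, and the means of its extreme eigenvalues by the matrix Chernoff inequality. It then bounds the deviations from these means by the inequalities of Weyl and McDiarmid. The shortest earlier route to a bound of this type that we know is due to Cohen, Davenport and Leviatan \cite{CDL}, who apply the tail form of the matrix Chernoff inequality directly. It is followed for Jacobi systems with $\alpha=\beta$ in \cite{BDK,JK}. On that route the difficulty lies in the quoted inequality, which is derived from the Golden--Thompson inequality \cite{AW} or from Lieb's concavity theorem \cite{Tropp}. Other approaches to matrix concentration go through exchangeable pairs \cite{MJCFT}, or through symmetrization and a matrix Khintchine inequality \cite{Tropp2}.\\

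None of these general tools is needed for \eqref{main}. The summands of $A_N$ have rank one, and this reduces the noncommutative step to H\"older's inequality for real numbers (Lemma \ref{rankone}). That lemma and Proposition \ref{tail} form the whole probabilistic argument. The other two lemmas are scalar computations that serve only to recover the particular constant $L_N.$

Several ingredients are borrowed. The iteration on the expected trace exponential is due to Ahlswede and Winter \cite{AW}. The choice of exponents leading to $1.72$ and $0.63$ is in \cite[Section 5.1]{Tropp}, and the use of the quantity $K_N$ below follows \cite{CDL}. The statement of Lemma \ref{rankone} is a known consequence of the Golden--Thompson inequality, and bounding derivatives of a trace exponential is a familiar device, see \cite{Nesterov,MJCFT}. What this note adds is the direct treatment of the rank one step, the joint treatment of the two extreme eigenvalues, and the comparison of $K_N$ with $L_N.$\\

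Section 2 contains the preliminaries on Jacobi polynomials and on rank one perturbations. Section 3 proves \eqref{main}. Section 4 evaluates the constants in two classical cases.

\section{Mathematical preliminaries}

Write $(a)_k=a(a+1)\cdots(a+k-1).$ We quote three textbook facts on special functions. First, $\wJ_k=\J_k/\sqrt{h_k},$ where $h_0=\gamma_{\alpha,\beta}$ and, by \cite[(4.3.3)]{Szego},
\begin{equation}\label{norm}
h_k=\frac{2^{\alpha+\beta+1}\Gamma(k+\alpha+1)\Gamma(k+\beta+1)}{k!\,(2k+\alpha+\beta+1)\Gamma(k+\alpha+\beta+1)},\qquad k\geq1.
\end{equation}
Second, for $\mu\geq-\frac12,$ by \cite[Theorem 7.32.1]{Szego},
\begin{equation}\label{sup}
\max_{x\in I}|\J_k(x)|=\frac{(\mu+1)_k}{k!},
\end{equation}
and the maximum is attained at $x=1$ if $\alpha\geq\beta,$ and at $x=-1$ otherwise. Third, by Binet's formula \cite[6.3.21]{AS}, the logarithmic derivative $\psi$ of $\Gamma$ satisfies
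\begin{equation}\label{psi}
\psi(x)\leq\log x-\frac1{2x},\qquad x>0.
\end{equation}
The size of the summands of $A_N$ is measured by
$$K_N=\gamma_{\alpha,\beta}\,\max_{x\in I}\sum_{k=0}^N\big(\wJ_k(x)\big)^2 .$$
Its value is classical, see \cite[Section 4.5]{Szego}, and follows from a telescoping sum.

\begin{lemma}\label{kernel}
Let $\alpha,\beta\geq-\frac12$ and $q=2\mu+2.$ Then
\begin{equation}\label{KN}
K_N=\prod_{j=1}^N\Big(1+\frac{q}{2j}\Big)\Big(1+\frac{q}{2j+2\tau}\Big)\leq\prod_{i=1}^{2N}\Big(1+\frac qi\Big).
\end{equation}
\end{lemma}

\noindent{\bf Proof:} The first product is $T_N,$ where $T_k=\frac{(\mu+2)_k(\mu+\tau+2)_k}{k!\,(\tau+1)_k}.$ All the terms in $K_N$ are maximal at the same endpoint. There, the term $k=0$ contributes $1=T_0.$ By \eqref{norm} and \eqref{sup}, the term $k\geq1$ contributes
$$(2k+\mu+\tau+1)\frac{(\mu+1)_k(\mu+\tau+2)_{k-1}}{k!\,(\tau+1)_k}=T_k-T_{k-1},$$
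because $(k+\mu+1)(k+\mu+\tau+1)-k(k+\tau)=(\mu+1)(2k+\mu+\tau+1).$ Summing gives the equality, and $2\tau\geq-1$ gives the inequality.\qed\\

The next lemma is the only fact on matrices that we need. We write $v'$ for the transpose of a vector $v$ and $|v|$ for its Euclidean norm.

\begin{lemma}\label{rankone}
Let $H$ be a real symmetric matrix and let $v$ be a real vector with $|v|\leq1.$ Then, for every $\theta\in\R,$
$$\tr e^{H+\theta vv'}\leq\tr e^H+(e^\theta-1)\,v'e^Hv .$$
\end{lemma}

\noindent{\bf Proof:} Let $M_s=H+svv'$ and $g(s)=v'e^{M_s}v.$ Integrating the $u$-derivative of $e^{uM_{s+h}}e^{(1-u)M_s}$ over $[0,1],$ dividing by $h$ and letting $h\to0,$ we get the usual formula $\frac{d}{ds}e^{M_s}=\int_0^1e^{uM_s}vv'e^{(1-u)M_s}\,du.$ Hence
$$\frac{d}{ds}\tr e^{M_s}=g(s),\qquad \frac{dg}{ds}=\int_0^1\big(v'e^{uM_s}v\big)\big(v'e^{(1-u)M_s}v\big)\,du .$$
Let $w_i$ be the coordinates of $v$ in an orthonormal eigenbasis of $M_s,$ with eigenvalues $\lambda_i.$ For $0\leq u\leq1,$ H\"older's inequality gives
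$$v'e^{uM_s}v=\sum_iw_i^2e^{u\lambda_i}\leq\Big(\sum_iw_i^2e^{\lambda_i}\Big)^u\Big(\sum_iw_i^2\Big)^{1-u}\leq g(s)^u .$$
Therefore $dg/ds\leq g,$ that is, $e^{-s}g(s)$ is nonincreasing. So $g(s)\leq e^sg(0)$ for $s\geq0$ and $g(s)\geq e^sg(0)$ for $s\leq0.$ For either sign of $\theta,$ this yields $\int_0^\theta g(s)\,ds\leq(e^\theta-1)g(0),$ which is the claim.\qed

\section{Condition number of the random Jacobi projection matrix}

We begin with a tail bound in terms of $K_N.$ By convention, $\kappa_2(A_N)=\infty$ if $A_N$ is singular.

\begin{proposition}\label{tail}
For all positive integers $n,N$ and every $0<t<0.63,$
$$\mathbb P\Big(\kappa_2(A_N)\geq\frac{1.72+t}{0.63-t}\Big)\leq(N+1)\,e^{-nt/K_N}.$$
\end{proposition}

\noindent{\bf Proof:} The vectors $v_j=\sqrt{\gamma_{\alpha,\beta}/K_N}\,\big(\wJ_0(X_j),\ldots,\wJ_N(X_j)\big)'$ are independent and satisfy $|v_j|\leq1$ and $\E(v_jv_j')=I_{N+1}/K_N.$ Let $S_0=0$ and $S_j=S_{j-1}+v_jv_j'.$ Apply Lemma \ref{rankone} with $H=\theta S_{j-1},$ which is independent of $v_j,$ and take expectations:
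$$\E\tr e^{\theta S_j}\leq\Big(1+\frac{e^\theta-1}{K_N}\Big)\E\tr e^{\theta S_{j-1}}\leq e^{(e^\theta-1)/K_N}\,\E\tr e^{\theta S_{j-1}}.$$
With $r=n/K_N,$ it follows that
\begin{equation}\label{mgf}
\E\tr e^{\theta S_n}\leq(N+1)\,e^{r(e^\theta-1)}.
\end{equation}
Let $\lambda\leq\Lambda$ be the extreme eigenvalues of $S_n=r\gamma_{\alpha,\beta}A_N,$ and put $a=0.63-t,$ $b=1.72+t.$ Since $e-1<1.72$ and $1-e^{-1}>0.63,$ the cases $\theta=1$ and $\theta=-1$ of \eqref{mgf} give
$$\E\,e^{\Lambda-rb}\leq(N+1)e^{-rt},\qquad\E\,e^{ra-\lambda}\leq(N+1)e^{-rt}.$$
The event $\kappa_2(A_N)\geq b/a$ is the event $W\geq0,$ where
$$W=\frac{a\Lambda-b\lambda}{a+b}=\frac{a}{a+b}(\Lambda-rb)+\frac{b}{a+b}(ra-\lambda).$$
By Markov's inequality and the convexity of the exponential, $\mathbb P(W\geq0)\leq\E\,e^W\leq(N+1)e^{-rt}.$\qed\\

It remains to pass from $K_N$ to $L_N.$ The inequality $K_N\leq L_N$ is false in general (see Section 4), but the following one is enough.

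\begin{lemma}\label{compare}
For $\alpha,\beta\geq-\frac12$ and $N\geq2,$ we have $K_N\log_3(N+1)\leq2L_N^2 .$
\end{lemma}

\noindent{\bf Proof:} Let $D=N+1,$ $q=2\mu+2\geq1$ and $p=\prod_{i=1}^4(1+q/i).$ We have $(2D-1)\log_3D\leq\frac59D^2,$ by inspection for $D=3,4,5,$ and because $2\log_3D\leq\frac59D$ for $D\geq6.$ Using Bernoulli's inequality $1+q/i\leq(1+1/i)^q$ for $i\geq5$ in \eqref{KN}, we get
$$K_N\log_3D\leq p\,\Big(\frac{2D-1}{5}\log_3D\Big)^q\leq p\,9^{-q}D^{2q}.$$
On the other hand, $L_N\geq\eta_{\alpha,\beta}^2D^q/(\mu+\frac32),$ and the arithmetic-geometric mean inequality gives
$$(\mu+\tfrac32)^2p=\tfrac23(\mu+\tfrac32)^3(\mu+2)(\mu+\tfrac52)(\mu+3)\leq\tfrac23(\mu+2)^6 .$$
So it suffices to show that $(\mu+2)^3\leq\sqrt3\;9^{\mu+1}\eta_{\alpha,\beta}^2.$ By \eqref{constants}, this follows from $\Phi\leq\Psi,$ where
$$\Phi=3\log(\mu+2)+2\log\Gamma(\mu+1),\qquad\Psi=\frac52\log3+\mu\log9+\frac{\mu_+}{3}+(\mu+\tau)\Big(\frac\mu4-\log2\Big).$$
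With $x=\mu+2,$ the identity $\psi(x-1)=\psi(x)-\frac1{x-1}$ and \eqref{psi} give
\begin{equation}\label{slope}
\frac{d\Phi}{d\mu}\leq2\log x-\frac{2}{x(x-1)} .
\end{equation}

{\it Case $\mu\leq0.$} The right side of \eqref{slope} is at most $2\log2-1<0.4,$ and $\Phi(-\frac12)=\log\frac{27\pi}{8}<2.37.$ Also, $\Psi$ decreases in $\tau$ and $\tau\leq\mu.$ Hence
$$\Phi\leq2.57+0.4\mu<2.74+0.82\mu+\frac{\mu^2}2\leq\frac52\log3+\mu\log\frac94+\frac{\mu^2}2\leq\Psi .$$

{\it Case $\mu\geq0.$} The function $2\log x-\frac x2$ has maximum $2\log4-2<0.773$ and is below $0.6$ for $x\geq6,$ while $\frac2{x(x-1)}\geq\frac1{15}$ for $2\leq x\leq6.$ So $d\Phi/d\mu\leq\frac x2+0.71=\frac\mu2+1.71.$ Next, $(\mu-\tau)(\tau+\frac12)\geq0$ gives
$$\tau\Big(\frac\mu4-\log2\Big)\geq\frac{\tau^2}4-\Big(\log2-\frac18\Big)\tau-\frac\mu8\geq-\Big(\log2-\frac18\Big)^2-\frac\mu8\geq-\frac13-\frac\mu8 .$$
Since $\Phi(0)=\log8<2.1$ and $\log\frac92+\frac13-\frac18>1.71,$ we conclude that
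$$\Phi\leq2.1+1.71\mu+\frac{\mu^2}4<\frac52\log3-\frac13+1.71\mu+\frac{\mu^2}4\leq\Psi .$$
This proves the lemma.\qed\\

We can now prove \cite[Theorem 3]{BK}, with a slightly better probability.

\begin{theorem}\label{thm}
Let $\alpha,\beta\geq-\frac12,$ $n>N\geq2$ and $0<\delta<1,$ and suppose that
$$t=m_{\alpha,\beta}^2(N+1)^{2\mu+2}\left(\frac{\log(N+1)}{n}+\sqrt{\frac2n\log\frac2\delta}\right)<0.63 .$$
Then, with probability at least $1-\delta\geq(1-\delta)^2,$ the matrix $A_N$ is invertible and
$$\kappa_2(A_N)\leq\frac{1.72+t}{0.63-t}.$$
\end{theorem}

\noindent{\bf Proof:} We have $nt^2\geq2L_N^2\log\frac2\delta$ and $t<0.63<\log_32.$ By Lemma \ref{compare},
$$\frac{nt}{K_N}\geq\frac{2L_N^2}{K_N\log_32}\,\log\frac2\delta\geq\log_2(N+1)\Big(\log2+\log\frac1\delta\Big)\geq\log\frac{N+1}{\delta}.$$
So the probability in Proposition \ref{tail} is at most $\delta.$\qed

\begin{remark}
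The proof in \cite{BK} takes $\E(A_N)$ to be the identity, whereas $\E(A_N)=I_{N+1}/\gamma_{\alpha,\beta}.$ The later paper \cite{BDK} includes this factor. For instance, if $\alpha=\beta=0,$ the first diagonal entry of $A_N$ is $\frac12,$ so the lower bound for $\E\lambda_{\min}(A_N)$ in \cite[Proposition 1]{BK} fails for large $n.$ Rescaling $A_N$ does not change its condition number, but the norm of a summand then goes up to $K_N/n,$ which can exceed $L_N/n.$ A comparison such as Lemma \ref{compare} would therefore also be needed to deduce \eqref{main} from the matrix Chernoff inequality.
\end{remark}

\begin{remark}
Theorem \ref{thm} requires $n$ to be at least of order $N^{4\mu+4}.$ Lemma \ref{kernel} and Bernoulli's inequality give $K_N\leq(2N+1)^{2\mu+2},$ so Proposition \ref{tail} already ensures stability for $n$ of order $N^{2\mu+2}\log N.$ Thus the elementary argument retains the sampling rate of \cite{CDL,BDK}. For $\mu>-\frac12,$ Xu and Zhang \cite{XZ} have shown this rate to be optimal up to a logarithmic factor.
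\end{remark}

\section{Numerical examples}

The values below come from the closed formulas \eqref{constants} and \eqref{KN}. They play no role in the proofs.\\

\noindent{\bf Example 1:} In the Chebyshev case $\alpha=\beta=-\frac12,$ we have $K_N=2N+1$ and $L_N=\frac2\pi e^{1/8}(N+1).$ Thus $K_2=5$ exceeds $L_2\approx2.16,$ but it is below $2L_2^2\approx9.37,$ as stated in Lemma \ref{compare}.\\

\noindent{\bf Example 2:} In the Legendre case $\alpha=\beta=0,$ we have $K_N=(N+1)^2$ and $L_N=\frac56(N+1)^2.$ Take $N=8$ and $\delta=0.01.$ The value $t=\frac12$ corresponds to $\kappa_2(A_N)<17.1.$ Proposition \ref{tail} guarantees this with probability $0.99$ once $n\geq1102,$ whereas $t\leq\frac12$ in \eqref{main} requires $n>1.9\cdot10^5.$

\end{document}
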